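# Smoothing by Asymmetry in Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A center of symmetry is estimated by a one-step procedure whose smoothing parameter is set by the asymmetry of the empirical distribution, without reference to the sample size. The procedure is a single affine equivariant, weakly continuous functional. At every symmetric density with finite Fisher information it is asymptotically efficient. At each such density it also attains, with the exact asymptotic constant, the best accuracy available when the density is known. This holds simultaneously for all error probabilities $\delta\le1/4$ with $\log(1/\delta)=o(n)$ and all Hellinger neighborhoods of vanishing radius. A variant, which must be given the relative size of the contamination, does the same under gross errors. If $n^{-1}\log(1/\delta)$ or the radius is held at a small positive value, no estimator adapts even to within a universal constant factor.

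*Key words and phrases.* Adaptation, Bahadur efficiency, robustness, smoothing splines, statistical functionals.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from $F(x-\theta)$, where $F$ is symmetric about zero and has Fisher information $I$. Stein (1956) saw that ignorance of $F$ need not increase the asymptotic variance $1/I$. Stone (1975) attained this variance assuming only symmetry, and Bickel (1982) developed the general theory. Faraway (1992, Theorem 4.1) attained it with a spline estimate of the log-density, under a condition on the third derivative and with a number of knots prescribed in terms of $n$. Jin (1992) justified an empirical choice of knots. Mammen and Park (1997) found optimal orders of smoothing for kernel versions.

A limit law of this kind concerns errors of order $n^{-1/2}$ at a fixed confidence level, and there are two ways to ask for more.

The first is to require high confidence. The closest result is that of Gupta, Lee and Price (2023). For symmetric $F$ with finite variance, they bound the error by nearly $\{2\log(2/\delta)/(nI_r)\}^{1/2}$ with probability $1-\delta$, where $I_r$ is the information after Gaussian smoothing at radius $r$. Their estimator must be given $\delta$ and $r$. Dependence on $\delta$ is a real issue, since Devroye, Lerasle, Lugosi and Oliveira (2016) show that it cannot in general be removed when estimating a mean. Under shape restrictions, Compton and Valiant (2025) and Wang and Gao (2026) attain the known-density accuracy up to logarithmic and constant factors, respectively.

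The second is to let symmetry fail slightly. Beran (1978) obtained an adaptive estimator that is robust in the Hellinger metric, starting from a kernel density estimate. For gross errors and known $F$, the optimal estimators are those of Huber (1968) and Rieder (1980). Rieder (2013), who refers to partial results of Shen and of Stabla, describes the adaptive construction of robust estimators over shrinking neighborhoods as not completely solved.

These demands appear to call for different amounts of smoothing. A more extreme confidence level or a larger departure from the model means that the empirical distribution may lie farther from $F$, so the score must be estimated more cautiously. We measure the asymmetry of the empirical distribution and let that number set the smoothing. The resulting estimator is given neither $n$, nor $\delta$, nor a scale, nor the Hellinger radius $\eta$ of the departure. Yet whenever $I<\infty$, its error at one-sided level $\delta\le 1/4$ is

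$$
(1+o(1))\,I^{-1/2}\{n^{-1/2}\Phi^{-1}(1-\delta)+2\eta\}
$$

as the quantity in braces tends to zero. No estimator that knows $F$, $\delta$ and $\eta$ does better. No moments are needed, and no smoothness beyond $I<\infty$.

The estimator is a weakly continuous functional of the empirical distribution, so it is qualitatively robust in the sense of Hampel (1971). We know of no earlier weakly continuous functional that is efficient at every symmetric density with finite information.

Section 2 defines the estimator. Section 3 gives the optimality theorem, recovers the conclusion of Faraway's theorem from it, and shows that its range cannot be enlarged. The proofs are in the Appendix.

## 2. The location functional

Fix $\gamma\ge0$. The efficient estimator has $\gamma=0$, and positive values protect against gross errors. Write $\|\psi\|_G$ for the norm in $L_2(G)$. Let $\Psi$ be the Hilbert space of odd functions with finite weighted Sobolev norm

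$$
\|\psi\|^2=\sum_{j=0}^3\int(1+x^2)^2\,\psi^{(j)}(x)^2\,dx .
$$

Put $L(t)=\log(e+1/t)$ for $t>0$. For an arbitrary distribution $G$ on the line, $T_\gamma(G)$ is defined as follows.

STEP 1. Compute the preliminary location and scale

$$
\mu(G)=2\int_{1/4}^{3/4}G^{-1}(u)\,du,\qquad
s(G)=2\int_{1/4}^{3/4}\operatorname{sgn}(u-\tfrac12)\,G^{-1}(u)\,du .
$$

If $s(G)=0$, set $T_\gamma(G)=\mu(G)$. Otherwise let $G^*$ be the law of $(X-\mu(G))/s(G)$ for $X\sim G$.

STEP 2. Measure the asymmetry by

$$
a(G)=\sup\Big\{\Big|\int\psi\,dG^*\Big|:\psi\in\Psi,\ \|\psi\|\le1\Big\}.
$$

If $a(G)=0$, set $T_\gamma(G)=\mu(G)$. Otherwise take the smoothing parameter

$$
\lambda(G)=1/L(a(G)). \tag{2.1}
$$

STEP 3. For $0<\lambda\le1$, let $\psi_{G,\lambda}$ minimize

$$
Q_{G,\lambda}(\psi)=\big(\|\psi\|_{G^*}+2\gamma\|\psi\|_\infty\big)^2+\lambda\|\psi\|^2
\quad\text{subject to }\psi\in\Psi,\ \int\psi'\,dG^*=1. \tag{2.2}
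$$

Set

$$
T_\gamma(G)=\mu(G)+s(G)\int\psi_{G,\lambda(G)}\,dG^*. \tag{2.3}
$$

The estimator is $T_\gamma(\hat G_n)$, where $\hat G_n$ is the empirical distribution.

For $\gamma=0$, the first term of (2.2) is the estimated variance that Faraway minimizes. The penalized problem is a version of the smoothing spline score estimate of Cox (1985), and is also related to the regularized moment estimators of Carrasco and Florens (2000). Using a residual in place of an unknown noise level is familiar from ill-posed problems; see Hanke and Raus (1996). The new ingredient is rule (2.1). The asymmetry can be much smaller than the distance from $G$ to the true distribution, but the logarithm varies so slowly that this does no harm to first order.

**PROPOSITION 2.1.** *The functional $T_\gamma$ is well defined and weakly continuous on the set of all distributions on the line. It is affine equivariant, equals the center of every symmetric distribution, and has breakdown point at least $1/4$.*

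## 3. Adaptiveness of the estimator

Write $F_\theta=F(\cdot-\theta)$ and

$$
H^2(G,G')=\int(\sqrt{dG}-\sqrt{dG'})^2,\qquad d_{TV}(G,G')=\sup_B|G(B)-G'(B)| .
$$

For $n\ge1$, $0<\delta\le1/4$ and $\eta\ge0$, put

$$
z=\Phi^{-1}(1-\delta),\qquad \rho=n^{-1/2}z+2\eta .
$$

Thus $\rho\to0$ means that $n^{-1}\log(1/\delta)\to0$ and $\eta\to0$, with no relation between the two rates.

The observations are i.i.d. from some member of

$$
\mathcal U(F_\theta)=\{G:\ H(G,G')\le\eta\ \text{ and }\ d_{TV}(G',F_\theta)\le\gamma\rho\ \text{ for some }G'\}.
$$

Such a $G$ need not be symmetric or have a density. For $\gamma=0$ this set is a Hellinger ball.

We use the criterion of Huber (1968). Let $S$ be an estimator, possibly randomized, and let $\mathcal F$ be a class of distributions. Define $r(S;\mathcal F)$ as the infimum of all $t\geq 0$ such that

$$
P_G(S>\theta+t)\le\delta\quad\text{and}\quad P_G(S<\theta-t)\le\delta
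$$

for all $\theta$, all $F\in\mathcal F$ and all $G\in\mathcal U(F_\theta)$. Let $r^*(\mathcal F)=\inf_S r(S;\mathcal F)$, where $S$ may depend on $\mathcal F,n,\delta,\eta$ and $\gamma$. When $\mathcal F=\{F\}$, this is the best accuracy with $F$ known.

For a symmetric measure $F$ of mass at most one, define

$$
w_\gamma(F)=\inf\Big\{\|\phi\|_F+2\gamma\|\phi\|_\infty:\ \phi\in C_c^\infty,\ \int\phi'\,dF=1\Big\},
$$

and let $w_\gamma(\mathcal F)=\sup_{F\in\mathcal F}w_\gamma(F)$.

The variational characterization of information [Huber (1981), Section 4.4] says that $w_0(F)=I(F)^{-1/2}$. Here $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. For $\gamma>0$, integration by parts shows that $w_\gamma(F)>0$ whenever $F$ has a density of bounded variation.

**CONDITIONS A.**

(i) Every $F\in\mathcal F$ is symmetric about zero.

(ii) There is an $M$ such that every $F\in\mathcal F$ satisfies $F[-1/M,1/M]\le\frac12-\frac1M$ and $F[-M,M]\ge\frac12+\frac1M$.

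(iii) Every vague limit $F$ of members of $\mathcal F$ satisfies $w_\gamma(F)\le w_\gamma(\mathcal F)$.

These conditions hold for any single symmetric $F$ with $F\{0\}<1/2$, and for any weakly compact class of such distributions.

**THEOREM 3.1.** *Fix $\gamma\ge0$ and let $\mathcal F$ satisfy Conditions A. Along every sequence of triples $(n,\delta,\eta)$ with $\delta\le 1/4$ and $\rho\to0$,*

$$
\frac{r(T_\gamma(\hat G_n);\mathcal F)}{\rho}\to w_\gamma(\mathcal F)
\qquad\text{and}\qquad
\frac{r^*(\mathcal F)}{\rho}\to w_\gamma(\mathcal F). \tag{3.1}
$$

*In particular, the ratio of the two risks tends to one whenever $w_\gamma(\mathcal F)>0$.*

Three cases deserve mention.

1. With $\gamma=0$ and $\mathcal F=\{F\}$, the theorem gives the formula in the Introduction.

2. With $\gamma>0$ and $\mathcal F=\{F\}$, it says that optimal robust confidence limits are attained adaptively at every symmetric density of bounded variation. The usual total variation neighborhoods of order $n^{-1/2}$ correspond to fixed $\delta$ and $\eta=0$.

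3. Take $\gamma=0$ and $\mathcal F=\{(1-\kappa)\Phi+\kappa R: R\text{ symmetric}\}$ with $\kappa<1/2$. Condition A(iii) holds because the least informative distribution of Huber (1964) remains least informative when $R$ may be substochastic. So the one functional $T_0$ solves Huber's asymptotic minimax problem for all these $\kappa$ at once.

The lower bound in (3.1) is classical in its separate regimes; see Bahadur (1960), Rieder (1980) and Ermakov (2004). We prove it because we need it jointly in $(n,\delta,\eta)$. The contribution is its attainment by one functional.

The next result contains the conclusion of Faraway's Theorem 4.1, for the present estimator and without his smoothness condition.

**THEOREM 3.2.** *Let $F$ be symmetric about zero with $I=I(F)<\infty$, and put $\ell=-f'/f$. Let the observations be i.i.d. $F_\theta$, and write*

$$
T_0(\hat G_n)=\theta+\frac1{nI}\sum_{i=1}^n\ell(X_i-\theta)+R_n .
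$$

(a) *$R_n=o_p(n^{-1/2})$. Hence $n^{1/2}(T_0(\hat G_n)-\theta_n)\Rightarrow N(0,1/I)$ under $F_{\theta_n}$, for every sequence $\theta_n$.*

(b) *$R_n=o\{(n^{-1}\log\log n)^{1/2}\}$ almost surely.*

(c) *The nonparametric bootstrap law of the centered estimator, scaled by $n^{1/2}$, converges in probability to $N(0,1/I)$.*

(d) *As $t\downarrow0$ and $nt^2\to\infty$ in any manner,*

$$
(nt^2)^{-1}\log P\big(|T_0(\hat G_n)-\theta|>t\big)\to-I/2 .
$$

*In particular, the estimator is locally Bahadur efficient.*

The condition $\rho\to0$ cannot be dropped, whatever estimator is used.

**THEOREM 3.3.** *Let $\gamma=0$. There is a $\sigma_0$ with the following property. For every $\sigma\ge\sigma_0$ and $0<\tau<1/10$, there are distributions $F^0,F^1$, symmetric about zero and with finite information, such that*

$$
r^*(\{F^0\})\le2\tau,\qquad r^*(\{F^1\})\le2\tau,\qquad r^*(\{F^0,F^1\})\ge1/2
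$$

*whenever $\delta\le 1/4$ and $2/3\le\sigma\rho\le4/5$.*

The two densities are combs, in the spirit of the sawtooth example discussed by Gupta, Lee and Price (2023).

The upper bounds all come from two deterministic statements. For $F$ satisfying A(i) and A(ii), define the odd function

$$
\chi_{F,\varepsilon}(x)=s(F)\,\psi_{F,1/L(\varepsilon)}\big(x/s(F)\big).
$$

The first statement is that, for small $\varepsilon$ and every $G$ with $\sup_x|G(x)-F(x)|\le\varepsilon$,

$$
\Big|T_\gamma(G)-\int\chi_{F,\varepsilon}\,dG\Big|\le C\varepsilon L(\varepsilon)^{-1/2},
\qquad \|\chi_{F,\varepsilon}\|_\infty\le CL(\varepsilon)^{1/2}. \tag{S1}
$$

The second is that, if $F^{(k)}\to F^{(\infty)}$ vaguely and $\varepsilon_k\to0$, then $\chi_k=\chi_{F^{(k)},\varepsilon_k}$ satisfies

$$
\limsup_k\big(\|\chi_k\|_{F^{(k)}}+2\gamma\|\chi_k\|_\infty\big)\le w_\gamma(F^{(\infty)}). \tag{S2}
$$

In (S1), $\varepsilon$ may be any small upper bound on the distance, and the functional does not know it. It can therefore be chosen inside each proof to suit $n$, $\delta$ and $\eta$.

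## 4. Conclusion

Adaptive estimation of a center of symmetry does not require a smoothing sequence. One continuous functional is efficient for ordinary deviations, moderate deviations and Hellinger departures from the model, throughout the range $\rho\to0$.

The results are first order. Unlike the finite-sample bound of Gupta, Lee and Price, (3.1) comes with no polynomial remainder. We make no claim of second-order optimality, and have not studied small samples or regression.

## APPENDIX

Constants $C$ depend only on $\gamma$ and, where A(ii) is assumed, on $M$.

Let $\psi\in\Psi$ and $j\le2$. Integrating the derivative of $(1+x^2)^2(\psi^{(j)})^2$ gives $\sup_x(1+x^2)|\psi^{(j)}(x)|\le C\|\psi\|$. Cauchy–Schwarz gives $\int(1+|x|)|\psi^{(j)}|\le C\|\psi\|$. Hence every member $g$ of

$$
\mathcal G=\{\psi,\ \psi',\ x\psi',\ \psi^2:\ \psi\in\Psi,\ \|\psi\|\le1\}
$$

satisfies

$$
\|g\|_\infty+\sup_x(1+|x|)|g'(x)|+\int|g'|\le C. \tag{A.1}
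$$

Put $D(P,P')=\sup_{g\in\mathcal G}|\int g\,d(P-P')|$. The class $\mathcal G$ is uniformly bounded and uniformly Lipschitz, so weak convergence implies convergence in $D$.

**LEMMA A.1.** *Let $s(F),s(G)>0$ and $\lambda,\lambda_1\in(0,1]$. Problem (2.2) has a unique solution, and:*

(a) *its minimum $V_G$ is at most $C$, so that $\|\psi_{G,\lambda}\|\le C\lambda^{-1/2}$;*

(b) *$\|\psi_{G,\lambda}-\psi_{G,\lambda_1}\|\le|\lambda_1/\lambda-1|\,\|\psi_{G,\lambda_1}\|$;*

(c) *if $D=D(F^*,G^*)\le c_0\lambda$ for a suitable constant $c_0>0$, then $\|\psi_{G,\lambda}-\psi_{F,\lambda}\|\le CD^{1/4}\lambda^{-3/4}$.*

PROOF. Let $m=G^{-1}(1/2)$. Then $s(G)=2\int_{1/4}^{3/4}|G^{-1}-m|$ and $|\mu(G)-m|\le s(G)$. By Markov's inequality, $|G^{-1}-m|\le2s(G)$ on a set of measure at least $1/4$. Thus $G^*[-3,3]\ge1/4$.

Fix an odd $\phi_0\in C_c^\infty$ with $\phi_0'\ge1$ on $[-3,3]$ and $\phi_0'\ge-1/8$ everywhere. Then $\int\phi_0'\,dG^*\ge1/8$, so a bounded multiple of $\phi_0$ is feasible. The objective is continuous and strongly convex on a closed affine set. It therefore has a unique minimizer, (a) holds, and every feasible $\psi$ satisfies

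$$
Q_{G,\lambda}(\psi)\ge Q_{G,\lambda}(\psi_{G,\lambda})+\lambda\|\psi-\psi_{G,\lambda}\|^2. \tag{A.2}
$$

For (b), let $\Delta=\psi_{G,\lambda}-\psi_{G,\lambda_1}$. Apply (A.2) at each of the two parameters to the minimizer for the other, and add:

$$
(\lambda+\lambda_1)\|\Delta\|^2\le(\lambda_1-\lambda)\big(\|\Delta\|^2+2\langle\Delta,\psi_{G,\lambda_1}\rangle\big).
$$

So $\lambda\|\Delta\|^2\le(\lambda_1-\lambda)\langle\Delta,\psi_{G,\lambda_1}\rangle$, which gives (b).

For (c), let $\psi=\psi_{F,\lambda}$ and $J=\int\psi'\,dG^*$. By (a),

$$
|J-1|\le CD\lambda^{-1/2},\qquad \big|\|\psi\|_{G^*}-\|\psi\|_{F^*}\big|\le C(D/\lambda)^{1/2}.
$$

For small $c_0$, the function $\psi/J$ is feasible for $G$ and

$$
V_G\le Q_{G,\lambda}(\psi/J)\le V_F+C(D/\lambda)^{1/2}.
$$

Interchanging $F$ and $G$ gives $V_F\le V_G+C(D/\lambda)^{1/2}$. Now (A.2) yields $\lambda\|\psi/J-\psi_{G,\lambda}\|^2\le C(D/\lambda)^{1/2}$. Since $\|\psi/J-\psi\|\le CD/\lambda$, (c) follows. □

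PROOF OF PROPOSITION 2.1. Increasing affine maps leave $G^*$ unchanged. Reflection leaves $a(G)$ and problem (2.2) unchanged, and reverses the signs of $\mu(G)$ and $\int\psi\,dG^*$. This gives equivariance, and hence the value at symmetric distributions.

By Lemma A.1(a) and the bound $a(G)\le C$,

$$
|T_\gamma(G)-\mu(G)|\le Cs(G)\,a(G)L(a(G))^{1/2}\le Cs(G), \tag{A.3}
$$

where the middle term is read as zero if $s(G)=0$ or $a(G)=0$. Contamination by a fixed fraction below $1/4$ leaves the quartiles bounded, and so leaves $\mu$, $s$ and $T_\gamma$ bounded.

Suppose $G_k\to G$ weakly. Then $G_k^{-1}\to G^{-1}$ almost everywhere and boundedly on $[1/4,3/4]$, so $\mu$ and $s$ are continuous. If $s(G)=0$, continuity of $T_\gamma$ at $G$ follows from (A.3). Otherwise $D(G_k^*,G^*)\to0$ and $a(G_k)\to a(G)$. If $a(G)=0$, use (A.3) again. If $a(G)>0$, Lemma A.1(b) and (c) give $\psi_{G_k,\lambda(G_k)}\to\psi_{G,\lambda(G)}$ in $\Psi$, so (2.3) converges. □

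**LEMMA A.2.** *Under A(i) and A(ii), (S1) holds for all $\varepsilon\le\varepsilon_0(M,\gamma)$.*

PROOF. We have $\mu(F)=0$ and $2/M^2\le s(F)\le M$. Also $F^{-1}(u-\varepsilon)\le G^{-1}(u)\le F^{-1}(u+\varepsilon)$. For $\varepsilon<1/(2M)$ it follows that

$$
\int_{1/4}^{3/4}|G^{-1}-F^{-1}|\le2\varepsilon\{F^{-1}(\tfrac34+\varepsilon)-F^{-1}(\tfrac14-\varepsilon)\}\le4M\varepsilon .
$$

By equivariance we may rescale so that $s(F)=1$ and $F^*=F$. Then $\mu=\mu(G)$ and $s=s(G)$ satisfy $|\mu|+|s-1|\le C\varepsilon$.

For $0\le t\le1$ put $s_t=1+t(s-1)$ and $y_t(x)=(x-t\mu)/s_t$. Then

$$
\partial_ty_t=-\{\mu+(s-1)y_t\}/s_t .
$$

For $g\in\mathcal G$, (A.1) gives $\sup_x|g(y_t(x))-g(x)|\le C\varepsilon$. Integration by parts gives $|\int g\,d(G-F)|\le C\varepsilon$. Therefore

$$
\Big|\int g(y_t)\,dG-\int g\,dF\Big|\le C\varepsilon,\qquad g\in\mathcal G,\quad 0\le t\le1. \tag{A.4}
$$

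In particular $D(G^*,F)\le C\varepsilon$. Since $F$ is symmetric, $a=a(G)\le C\varepsilon$.

Write $L=L(\varepsilon)$ and $\chi=\chi_{F,\varepsilon}=\psi_{F,1/L}$. Lemma A.1(a) gives $\|\chi\|\le CL^{1/2}$, which proves the second part of (S1).

We first replace the smoothing parameter $\lambda(G)$ by $1/L$. If $a>0$, then $|L(a)-L|\le|\log(a/\varepsilon)|$. Lemma A.1(a) and (b) give

$$
\Big|\int(\psi_{G,\lambda(G)}-\psi_{G,1/L})\,dG^*\Big|
\le a\,\frac{|\log(a/\varepsilon)|}{L}\,CL^{1/2}\le C\varepsilon L^{-1/2},
$$

because $x|\log x|$ is bounded on $(0,C]$. Next, Lemma A.1(c) gives

$$
\Big|\int(\psi_{G,1/L}-\chi)\,dG^*\Big|\le C\varepsilon^{5/4}L^{3/4}.
$$

Also $|(s-1)\int\chi\,dG^*|\le C\varepsilon^2L^{1/2}$. Together these show that

$$
T_\gamma(G)=\mu+\int\chi\,dG^*+O(\varepsilon L^{-1/2}). \tag{A.5}
$$

If $a=0$, (A.5) holds with no remainder.

Finally, $\int\chi'\,dF=1$, and $\int x\chi'\,dF=0$ by symmetry. Hence (A.4) yields

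$$
\frac d{dt}\int\chi(y_t)\,dG
=-\frac{\mu}{s_t}\int\chi'(y_t)\,dG-\frac{s-1}{s_t}\int y_t\chi'(y_t)\,dG
=-\mu+O(\varepsilon^2L^{1/2}).
$$

Integrating over $t$ gives $\int\chi\,dG^*=\int\chi\,dG-\mu+O(\varepsilon^2L^{1/2})$. Substitution in (A.5) finishes the proof. □

**LEMMA A.3.** *If all $F^{(k)}$ satisfy A(i) and A(ii) with the same $M$, then (S2) holds.*

PROOF. Take $\phi\in C_c^\infty$ with $\int\phi'\,dF^{(\infty)}=1$. Replacing $\phi$ by its odd part preserves this constraint and increases neither norm in the definition of $w_\gamma$. So assume that $\phi$ is odd.

Put $s_k=s(F^{(k)})$ and $J_k=\int\phi'\,dF^{(k)}$, so that $J_k\to1$. The function $y\mapsto\phi(s_ky)/(s_kJ_k)$ is feasible in (2.2) for $F^{(k)}$. Its norm in $\Psi$ stays bounded, because $2/M^2\le s_k\le M$. Comparison with the minimizer gives

$$
\big(\|\chi_k\|_{F^{(k)}}+2\gamma\|\chi_k\|_\infty\big)^2
\le J_k^{-2}\big(\|\phi\|_{F^{(k)}}+2\gamma\|\phi\|_\infty\big)^2+O(1/L(\varepsilon_k)).
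$$

Let $k\to\infty$, and then take the infimum over $\phi$. □

**LEMMA A.4.** *Let $F^{(k)}\to F^{(\infty)}$ be as in Lemma A.3, and let $(n_k,\delta_k,\eta_k)$ satisfy $\rho_k\to0$. Then*

$$
\limsup_k\ r(T_\gamma(\hat G_{n_k});\{F^{(k)}\})/\rho_k\le w:=w_\gamma(F^{(\infty)}).
$$

PROOF. We suppress $k$. Suppose the claim fails. By equivariance there is a $\xi>0$ and, along a subsequence, there are $G\in\mathcal U(F)$ with

$$
P_G\{T_\gamma(\hat G_n)>(w+3\xi)\rho\}>\delta. \tag{A.6}
$$

We may assume that $z\to z_0\in(0,\infty]$.

Fix $A\ge1$ and set $\varepsilon=(A+\gamma+1)\rho$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] states that $P(\sup|\hat G_n-G|>x)\le2e^{-2nx^2}$. Since $d_{TV}\le H$, we have $\sup|\hat G_n-F|\le\varepsilon$ outside an event $E$ of probability at most $2e^{-2A^2z^2}$. With $\chi=\chi_{F,\varepsilon}$, (S1) gives

$$
T_\gamma(\hat G_n)=\int\chi\,d\hat G_n+o(\rho)\quad\text{uniformly outside }E.
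$$

Put $v=\|\chi\|_F$ and $b=\|\chi\|_\infty$. By (S1), $b^2\rho\to0$. By (S2), $v+2\gamma b\le w+\xi$ eventually.

Let $G'$ be as in the definition of $\mathcal U(F)$. Since $\int\chi\,dF=0$,

$$
\Big|\int\chi\,dG'\Big|\le2\gamma\rho b,\qquad \|\chi\|_{G'}^2\le v^2+\gamma\rho b^2 .
$$

Write $\sqrt{dG}=\sqrt{dG'}+(\sqrt{dG}-\sqrt{dG'})$. The Cauchy–Schwarz and triangle inequalities give

$$
\Big|\int\chi\,d(G-G')\Big|\le2\eta\|\chi\|_{G'}+\eta^2b,\qquad \|\chi\|_G\le\|\chi\|_{G'}+\eta b .
$$

Thus $\int\chi\,dG\le2\gamma\rho b+2\eta v+o(\rho)$, and eventually $\|\chi\|_G\le v+\xi/2$.

Outside $E$, the event in (A.6) therefore eventually implies $n^{1/2}\int\chi\,d(\hat G_n-G)>(v+\xi)z$. This in turn implies

$$
W:=\frac{n^{1/2}\int\chi\,d(\hat G_n-G)}{v+\xi/2}>\kappa z,
\qquad \kappa=\frac{w+2\xi}{w+3\xi/2}>1 .
$$

The variable $W$ has variance at most one. It is a sum of i.i.d. centered terms of size $O(bn^{-1/2})$, and $bzn^{-1/2}\to0$.

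If $z_0=\infty$, Bernstein's inequality gives $P(W>\kappa z)\le\exp\{-\kappa^2z^2/(2+o(1))\}$. Both this probability and $P(E)$ are $o(\delta)$, because $\log\delta\sim-z^2/2$. This contradicts (A.6).

If $z_0<\infty$, the Lindeberg theorem bounds the upper limit of the probability in (A.6) by $1-\Phi(\kappa z_0)+2e^{-2A^2z_0^2}$. For large $A$ this is less than $1-\Phi(z_0)=\lim\delta$, again a contradiction. □

**LEMMA A.5.** *For every distribution $F$ symmetric about zero, $\liminf r^*(\{F\})/\rho\ge w:=w_\gamma(F)$ as $\rho\to0$.*

PROOF. Assume $w>0$ and fix $0<c<1$. We first construct distributions $P_t$, for small $|t|$, with these properties:

- $P_{-t}$ is the mirror image of $P_t$.
- The path is differentiable in quadratic mean at zero, with information at most one.
- $H(P_t,P_{t'})\le(\frac12+o(1))|t-t'|$ as $t,t'\to0$.
- $d_{TV}(P_{c\rho},F_{cw\rho})\le\gamma\rho$ for small $\rho$.

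If $\gamma=0$, then $I(F)=w^{-2}<\infty$. The path $P_t=F_{wt}$ has these properties, since $(\sqrt f)'$ has $L_2$ norm $I(F)^{1/2}/2$.

Let $\gamma>0$. By definition, $w|\int\phi'\,dF|\le\|\phi\|_F+2\gamma\|\phi\|_\infty$ for all $\phi\in C_c^\infty$. Embed $C_c^\infty$ diagonally in $L_2(F)\oplus C_0(\mathbb R)$. The Hahn–Banach and Riesz theorems give a function $u$ and a signed measure $\nu$ such that

$$
w\int\phi'\,dF=\int\phi u\,dF+\int\phi\,d\nu,\qquad \|u\|_F\le1,\quad |\nu|(\mathbb R)\le2\gamma .
$$

The left side vanishes for even $\phi$, so $u$ and $\nu$ may be taken odd. The identity shows that the distributional derivative of the measure $F$ is a finite measure. Hence $F$ has a density.

Apply the identity to $\phi(\cdot+wy)$ and integrate over $0\le y\le t$. This shows that $F_{wt}-F$ is the integral of the translates of $uF+\nu$ by $wy$. Translation is continuous in $L_1$, so

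$$
|F_{wt}-F-t\,uF|(\mathbb R)\le2\gamma t+o(t).
$$

Truncate $u$ to a bounded odd $u_0$ with $\int|u-u_0|\,dF\le2\gamma(1-c)$, and put $P_t=(1+tu_0)F$. The first three properties are immediate. The fourth holds because

$$
d_{TV}(P_{c\rho},F_{cw\rho})\le\gamma c(2-c)\rho+o(\rho),\qquad c(2-c)<1 .
$$

In either case, put $G_\pm=P_{\pm cz/\sqrt n}$. Then $H(G_\pm,P_{\pm c\rho})\le(c+o(1))\eta$, so eventually $G_\pm\in\mathcal U(F_{\pm cw\rho})$. If $r^*(\{F\})<cw\rho$, the sign of some estimator tests $G_+$ against $G_-$ with both errors at most $\delta$. This requires

$$
\Omega:=\int\min(dG_+^n,dG_-^n)\le2\delta. \tag{A.7}
$$

We rule out (A.7) along any subsequence with $z\to z_0\in(0,\infty]$.

If $z_0<\infty$, differentiability in quadratic mean gives local asymptotic normality [van der Vaart (1998), Theorem 7.2]. Hence $\liminf\Omega\ge2\Phi(-cz_0)>2\lim\delta$.

If $z_0=\infty$, let $g_\pm$ be the densities of $G_\pm$ and put

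$$
h=H(G_+,G_-),\quad B=1-h^2/2,\quad q=\sqrt{g_+g_-}/B,\quad \Lambda=\tfrac12\log(g_+/g_-).
$$

Then $q$ is an even probability density and $\Lambda$ is odd on $\{q>0\}$. There we have $(\sqrt{g_+}-\sqrt{g_-})^2=4\sqrt{g_+g_-}\sinh^2(\Lambda/2)$. So $E_q\Lambda^2\le h^2/B$ and $E_q\Lambda=0$. By Jensen's inequality,

$$
\Omega=B^nE_q\exp\Big(-\Big|\sum_{i=1}^n\Lambda(X_i)\Big|\Big)\ge B^n\exp\{-(nh^2/B)^{1/2}\}.
$$

Since $h\to0$ and $nh^2\le(c^2+o(1))z^2$, this is at least $\exp\{-(c^2+o(1))z^2/2\}$. Eventually it exceeds $e^{-z^2/2}\ge2\delta$.

Thus $r^*(\{F\})\ge cw\rho$ for small $\rho$. Let $c\uparrow1$. □

PROOF OF THEOREM 3.1. The risk over $\mathcal F$ is the supremum of the risks at its members, and every sequence in $\mathcal F$ has a vaguely convergent subsequence. Lemma A.4 and A(iii) therefore give

$$
\limsup r(T_\gamma(\hat G_n);\mathcal F)/\rho\le w_\gamma(\mathcal F).
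$$

Lemma A.5, applied to each $F\in\mathcal F$, gives $\liminf r^*(\mathcal F)/\rho\ge w_\gamma(\mathcal F)$. Since $r^*\le r$, both limits follow. □

PROOF OF THEOREM 3.2. By equivariance take $\theta=0$, and write $\chi_\varepsilon=\chi_{F,\varepsilon}$. Integration by parts gives $\int\chi_\varepsilon\ell\,dF=\int\chi_\varepsilon'\,dF=1$. Hence, by (S2),

$$
\|\chi_\varepsilon-\ell/I\|_F^2=\|\chi_\varepsilon\|_F^2-1/I\to0\qquad(\varepsilon\to0). \tag{A.8}
$$

(a) Apply (S1) with $\varepsilon=An^{-1/2}$. Its hypothesis fails with probability at most $2e^{-2A^2}$. By (A.8), the centered variable $n^{1/2}\int(\chi_\varepsilon-\ell/I)\,d\hat G_n$ has variance tending to zero. Let $n\to\infty$ and then $A\to\infty$. The limit law under $\theta_n$ follows from the central limit theorem and equivariance.

(b) Put $\varepsilon_k=(2^{-k}\log k)^{1/2}$. Chung (1949) showed that almost surely

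$$
\limsup_n\,(2n/\log\log n)^{1/2}\sup|\hat G_n-F|=1 .
$$

So almost surely, for all large $k$ and all $2^k\le n<2^{k+1}$, (S1) applies with $\varepsilon_k$ and gives $T_0(\hat G_n)=\int\chi_{\varepsilon_k}\,d\hat G_n+o(\varepsilon_k)$.

Given $\xi>0$, choose a bounded odd $g$ with $\|g-\ell/I\|_F\le\xi$. The function $\chi_{\varepsilon_k}-g$ has mean zero and supremum norm $O(k^{1/2})$. Its standard deviation is eventually at most $2\xi$. Bernstein's maximal inequality gives

$$
P\Big\{\max_{n\le2^{k+1}}\Big|\sum_{i\le n}(\chi_{\varepsilon_k}-g)(X_i)\Big|>6\xi\,2^k\varepsilon_k\Big\}\le2k^{-9/4+o(1)} .
$$

Apply the Borel–Cantelli lemma to these events, and the Hartman–Wintner law to $g-\ell/I$. Then $\limsup(n/\log\log n)^{1/2}|R_n|\le C\xi$ almost surely. Let $\xi\downarrow0$.

(c) Let $\hat G_n^\#$ be the empirical distribution of a bootstrap sample. Both $\hat G_n$ and $\hat G_n^\#$ are within $O_p(n^{-1/2})$ of $F$ in the supremum norm. Apply (S1) to both, with the same $\varepsilon=An^{-1/2}$. The variable $n^{1/2}\int(\chi_\varepsilon-\ell/I)\,d(\hat G_n^\#-\hat G_n)$ has second moment at most the quantity in (A.8). As in (a),

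$$
n^{1/2}\{T_0(\hat G_n^\#)-T_0(\hat G_n)\}=n^{1/2}\int(\ell/I)\,d(\hat G_n^\#-\hat G_n)+o_p(1).
$$

The bootstrap is consistent for a mean with finite variance [Bickel and Freedman (1981)], which proves (c).

(d) Take $\eta=0$ and choose $\delta$ so that $z=ct(nI)^{1/2}$. The law of $T_0(\hat G_n)$ is symmetric, and Theorem 3.1 gives $r(T_0(\hat G_n);\{F\})\sim ct$. Hence $P(T_0(\hat G_n)>t)$ is eventually at most $\delta$ if $c<1$, and greater than $\delta$ if $c>1$. Since $\log\delta\sim-c^2nt^2I/2$, letting $c\to1$ proves the claim. □

PROOF OF THEOREM 3.3. Let $Z$ be standard normal, and let $U$ be independent of $Z$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $P_u$ be the law obtained by rounding $u+\sigma Z$ to the nearest even integer and then adding $\tau U$.

For $i=0,1$, the law $P_i$ is symmetric about $i$ and has information $\pi^2/\tau^2$. Let $F^i$ be its translate centered at zero.

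*The lower bound.* Put $c=1/(2\sigma\rho)<1$ and $v=c\sigma zn^{-1/2}$, so that $\frac12-v=2c\sigma\eta$. Processing the data cannot increase Hellinger distance, so $H(P_u,P_{u'})\le|u-u'|/(2\sigma)$. Thus $P_{1/2-v}$ is within $\eta$ of $P_0$, and $P_{1/2+v}$ is within $\eta$ of $P_1$.

An estimator with $r(S;\{F^0,F^1\})<1/2$ would distinguish $P_{1/2-v}$ from $P_{1/2+v}$ with both errors at most $\delta$. This would give a randomized test between $N(\frac12-v,\sigma^2)$ and $N(\frac12+v,\sigma^2)$ with the same errors. But every such test based on $n$ observations has an error of at least $\Phi(-cz)>\delta$.

*The upper bounds.* Define $\delta'$ by $\Phi^{-1}(1-\delta')=1.1z$. The corresponding $\rho'$ satisfies $\sigma\rho'\le0.88$. As $\sigma\to\infty$, the law $F^i$ rescaled by $1/\sigma$ converges weakly to $\Phi$, uniformly in $\tau$, and satisfies A(ii) with a fixed $M$. By Lemma A.4 and scale equivariance, the risk of $T=T_0(\hat G_n)$ at $F^i$ for $(n,\delta',\eta)$ is below $0.9$ once $\sigma_0$ is large.

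The law $F^i$ is carried by $K=i+2\mathbb Z+[-\tau,\tau]$. Call $t$ acceptable if more than half of the observations lie in $t+K$. Let $S$ be the acceptable point nearest to $T$, taking the smaller in a tie, and let $S=T$ if there is none.

If $H(G,F^i_\theta)\le\eta$, then $G$ gives mass at most $\eta^2\le1/4$ to the complement of $\theta+K$. By Hoeffding's inequality, $\theta$ is acceptable except with probability $e^{-n/8}$. When it is, the majority for any acceptable $t$ shares an observation with the majority for $\theta$, so $t\in\theta+2\mathbb Z+[-2\tau,2\tau]$. If also $T\le\theta+0.9$, then $\theta$ is nearer to $T$ than any point of $[\theta+2-2\tau,\infty)$, and so $S\le\theta+2\tau$. Therefore

$$
P_G(S>\theta+2\tau)\le\delta'+e^{-n/8}.
$$

Finally, $\delta-\delta'\ge0.1z\,\Phi'(1.1z)$, while $n\ge z^2/\rho^2$ and $z\ge\Phi^{-1}(3/4)$. So $e^{-n/8}\le\delta-\delta'$ when $\sigma_0$ is large. The lower tail is treated in the same way, and $r^*(\{F^i\})\le2\tau$. □
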